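\documentclass{article}
\usepackage{times}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{natbib}
\usepackage{hyperref}
\usepackage{fullpage}

\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}

\begin{document}

\title{Normalized Gradients in Four Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a simpler proof of the theorem of \citet{Orabona23} that any online linear learner, when run on normalized gradients, adapts to local H\"older smoothness. The proof is one chain of four inequalities, valid for all exponents, with no intermediate estimate of the gradient norms. The same chain also improves the geometric mean of the local constants to a smaller power mean, which is optimal for this reduction.
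\end{abstract}

\section{Introduction}

Give normalized gradients to an online learner, and average its predictions with weights inversely proportional to the gradient norms. Building on \citet{Levy17}, \citet[Theorem 2]{Orabona23} bounded the error of this average in terms of the learner's regret and the geometric mean of the local H\"older constants along the trajectory. I reprove that theorem with the same hypotheses, output, and constants.

The known proof is already short, but it has two stages. The first bounds the error through the geometric mean of the gradient norms. The second bounds that mean, using a case distinction, another inequality between means, and the regret guarantee once more. I show that the second stage is unnecessary. The idea is to apply Jensen's inequality to only a \emph{fraction} of the weighted sum of the errors. The remaining fraction is exactly what is needed to cancel the gradient norms.

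I first illustrate this on smooth functions and then give the general proof, which can be read without the warm-up.

\section{Definitions and Setup}

\paragraph{Setup}
Fix a norm $\|\cdot\|$ on $\R^d$ with dual norm $\|\cdot\|_\star$, and a convex function $f:\R^d\to\R$ with a minimizer $\bx^\star$. Where $f$ is not differentiable, $\nabla f(\bx)$ may be any fixed subgradient. Algorithm~\ref{alg:main} is the reduction of \citet{Orabona23}.

\begin{algorithm}[h]
\caption{The Normalized-Gradient Reduction}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE{Online learner $\mathcal{A}$, objective $f$, horizon $T$}
\FOR{$t=1,\dots,T$}
\STATE{Receive the prediction $\bx_t$ of $\mathcal{A}$ and compute $\bg_t=\nabla f(\bx_t)$}
\STATE{If $\bg_t=\bzero$, stop and output $\bar{\bx}_T=\bx_t$}
\STATE{Let $w_t=1/\|\bg_t\|_\star$ and give $\mathcal{A}$ the loss vector $\bq_t=w_t\bg_t$}
\ENDFOR
\STATE{Output $\bar{\bx}_T=\sum_{t=1}^T w_t\bx_t\big/\sum_{t=1}^T w_t$}
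\end{algorithmic}
\end{algorithm}

If the algorithm stops early, its output is a minimizer. So, from now on, all $T$ gradients are nonzero. The errors of the iterates and of the output are denoted by
\[
\delta_t:=f(\bx_t)-f(\bx^\star)\geq0, \qquad \epsilon:=f(\bar{\bx}_T)-f(\bx^\star)\geq0~.
\]
As usual, $0^0=1$.

\paragraph{Jensen's Inequality}
The only tool is Jensen's inequality. For $f$ and the average $\bar{\bx}_T$, it reads
\begin{equation}
\label{eq:jensen}
\sum_{t=1}^T w_t\delta_t\geq\sum_{t=1}^T w_t\epsilon~.
\end{equation}
For $-\ln$, it is the weighted AM-GM inequality: if $a_i,\lambda_i\geq0$ and $\sum_i\lambda_i=1$, then
\begin{equation}
\label{eq:amgm}
\sum_i\lambda_i a_i\geq\prod_i a_i^{\lambda_i}~.
\end{equation}
(Discard the terms of weight zero. If a remaining $a_i$ vanishes, so does the product. Otherwise, take logarithms.)

\section{Warm-up: Half of Jensen's Inequality Suffices for Smooth Functions}

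Suppose that $\|\bg_t\|_\star^2\leq2\beta\delta_t$, as is the case when $\nabla f$ is $\beta$-Lipschitz, and that the regret of $\mathcal{A}$ against $\bx^\star$ is at most $R$. By convexity, $R\geq\sum_t w_t\delta_t$. Applying \eqref{eq:jensen} to this whole sum would leave us with $\sum_t w_t$ to estimate. Applying it to half of the sum gives
\[
R
\geq\sum_{t=1}^T w_t\delta_t
\geq\sum_{t=1}^T w_t\,\frac{\epsilon+\delta_t}{2}
\geq\sum_{t=1}^T w_t\sqrt{\epsilon\,\delta_t}
\geq T\sqrt{\frac{\epsilon}{2\beta}}~.
\]
The weights have disappeared, and $\epsilon\leq2\beta(R/T)^2$. For a general exponent, we only have to change the proportions of the split.

\section{Local H\"older Smoothness in Four Inequalities}

Here is the full statement.\footnote{The source writes both $\psi_T(\|\bu\|)$ and $\psi_T(\bu)$. The second form, used here, includes the first.}

\begin{theorem}[{\citealp[Theorem 2]{Orabona23}}]
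\label{thm:main}
Let $\psi_T:\R^d\to\R$ be such that, on every sequence of loss vectors with $\|\bq_t\|_\star=1$, the predictions of $\mathcal{A}$ satisfy
\begin{equation}
\label{eq:regret}
\sum_{t=1}^T\langle\bq_t,\bx_t-\bu\rangle\leq\psi_T(\bu) \qquad\text{for all }\bu\in\R^d~.
\end{equation}
Let $\nu\in[0,1]$, $\alpha>0$, and $L:\R^d\to[0,\infty)$ satisfy
\begin{equation}
\label{eq:local}
\|\nabla f(\bx)\|_\star\leq\alpha^{\frac{\nu}{1+\nu}}L(\bx)^{\frac{1}{1+\nu}}\big(f(\bx)-f(\bx^\star)\big)^{\frac{\nu}{1+\nu}} \qquad\text{for all }\bx\in\R^d~.
\end{equation}
Then the output of Algorithm~\ref{alg:main} satisfies
\[
f(\bar{\bx}_T)-f(\bx^\star)
\leq\alpha^\nu\left(\frac{\psi_T(\bx^\star)}{T}\right)^{1+\nu}\left(\prod_{t=1}^T L(\bx_t)\right)^{\frac1T}
\leq\alpha^\nu\left(\frac{\psi_T(\bx^\star)}{T}\right)^{1+\nu}\frac1T\sum_{t=1}^T L(\bx_t)~.
\]
\end{theorem}

\begin{proof}
Convexity gives $w_t\delta_t\leq\langle\bq_t,\bx_t-\bx^\star\rangle$, and $L(\bx_t)>0$ by \eqref{eq:local} because $\bg_t\neq\bzero$. Hence, with $\theta=\frac{1}{1+\nu}$,
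\begin{align*}
\frac{\psi_T(\bx^\star)}{T}
&\geq\frac1T\sum_{t=1}^T w_t\delta_t
&&\text{by the regret bound \eqref{eq:regret}}\\
&\geq\frac1T\sum_{t=1}^T\big(\theta\,w_t\epsilon+(1-\theta)\,w_t\delta_t\big)
&&\text{by \eqref{eq:jensen} on a fraction $\theta$ of the sum}\\
&\geq\prod_{t=1}^T\big(\epsilon^{\theta}\,w_t\,\delta_t^{1-\theta}\big)^{\frac1T}
&&\text{by \eqref{eq:amgm} with the $2T$ weights $\tfrac{\theta}{T},\tfrac{1-\theta}{T}$}\\
&\geq\prod_{t=1}^T\left(\frac{\epsilon}{\alpha^\nu L(\bx_t)}\right)^{\frac{\theta}{T}}
&&\text{by \eqref{eq:local}, that is, $w_t\delta_t^{1-\theta}\geq(\alpha^\nu L(\bx_t))^{-\theta}$.}
\end{align*}
Raising both ends to the power $1+\nu=1/\theta$ gives the first bound. The second is \eqref{eq:amgm} with equal weights.
\end{proof}

The regret guarantee, the definition of the output, and the smoothness assumption are each used once. Since we never divide by $\nu$, $\epsilon$, $\delta_t$, or $\psi_T(\bx^\star)$, no separate argument is needed when one of them is zero.

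The rest of this section describes a by-product of the proof.

\paragraph{A Smaller Mean}
If AM-GM is applied within each round, as in the warm-up, the products disappear and the bound improves.

\begin{theorem}
\label{thm:power}
Under the assumptions of Theorem~\ref{thm:main},
\[
f(\bar{\bx}_T)-f(\bx^\star)\leq\alpha^\nu\left(\frac{\psi_T(\bx^\star)}{T}\right)^{1+\nu}M_T,
\qquad\text{where}\quad
M_T:=\left(\frac1T\sum_{t=1}^T L(\bx_t)^{-\frac{1}{1+\nu}}\right)^{-(1+\nu)}.
\]
\end{theorem}

\begin{proof}
In the second line of the chain above, apply \eqref{eq:amgm} to each summand with weights $\theta$ and $1-\theta$, and then use \eqref{eq:local}:
\[
\frac{\psi_T(\bx^\star)}{T}
\geq\frac1T\sum_{t=1}^T\epsilon^\theta\,w_t\,\delta_t^{1-\theta}
\geq\frac1T\sum_{t=1}^T\left(\frac{\epsilon}{\alpha^\nu L(\bx_t)}\right)^{\theta}
=\left(\frac{\epsilon}{\alpha^\nu M_T}\right)^{\theta}.\qedhere
\]
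\end{proof}

By \eqref{eq:amgm} applied to the numbers $L(\bx_t)^{-\theta}$, the mean $M_T$ never exceeds the geometric mean. It can be smaller by an arbitrarily large factor: if half of the $L(\bx_t)$ equal $1$ and the others equal $K$, the geometric mean is $\sqrt{K}$, while $M_T\leq2^{1+\nu}\leq4$.

\paragraph{Tightness}
For a general learner, no smaller function of the local constants can replace $M_T$. To see this, fix $T$, $\nu$, $\alpha$, and any $L_1,\dots,L_T>0$. Set $G_t=(\alpha^\nu L_t)^{1/(1+\nu)}$. On $\R^T$ with the Euclidean norm and standard basis $\be_1,\dots,\be_T$, take $p>1$ and
\[
f(\bx)=\sum_{i=1}^T\left|\frac{G_i}{p}\langle\be_i,\bx\rangle\right|^p,
\qquad
\bx_t=\frac{p}{G_t}\,\be_t~.
\]
This function is convex and differentiable, with $\bx^\star=\bzero$, $\delta_t=1$, and $\bg_t=G_t\be_t$. Define $L(\bx)$ by equality in \eqref{eq:local} for $\bx\neq\bzero$, and set $L(\bzero)=1$. Then \eqref{eq:local} holds everywhere and $L(\bx_t)=L_t$.

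The learner that plays $\bx_1,\dots,\bx_T$ regardless of the losses satisfies \eqref{eq:regret} with $\psi_T(\bu)=\sum_t p/G_t+T\|\bu\|_2$. For this learner, the bound of Theorem~\ref{thm:power} equals $p^{1+\nu}$. The actual error is $\sum_t\lambda_t^p$, where the weights $\lambda_t=G_t^{-1}/\sum_i G_i^{-1}$ sum to one and do not depend on $p$. Both quantities tend to $1$ as $p\downarrow1$.

\section{Related Work}

Combining an online learner with normalized gradients and the weights $1/\|\bg_t\|$ is due to \citet{Levy17}, who analyzed AdaGrad in this way on Lipschitz and on smooth functions. The black-box statement, condition \eqref{eq:local}, and the geometric mean bound are due to \citet{Orabona23}. He also shows that \eqref{eq:local} holds with $\alpha=1+1/\nu$ and $L\equiv L_\nu$ when $\nabla f$ is H\"older continuous with exponent $\nu>0$ and constant $L_\nu$. The first line of the chain and inequality \eqref{eq:jensen} come from these two papers.

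Orabona's proof is the simplest earlier proof of the full theorem that I know. It applies \eqref{eq:jensen} to the whole sum and uses the HM-GM inequality to reach $\prod_t\|\bg_t\|_\star^{1/T}$. After treating $\nu=0$ separately, it rewrites each norm as $(\|\bg_t\|_\star^{1+1/\nu}/\|\bg_t\|_\star)^\nu$, and then applies \eqref{eq:local}, the GM-AM inequality, and the regret bound again. The proof above is built from the same elementary facts, but it needs neither the case distinction nor the rewriting. It reaches the geometric mean bound with one inequality between means and one use of the regret, instead of two of each.

For the best iterate under a global growth bound, there is a short geometric argument going back to \citet{Shor85}; see \citet[Section 3.2.3]{Nesterov04} and, for H\"older smoothness, \citet{Grimmer19}. Those results cover neither the output $\bar{\bx}_T$ nor the local constants. More recently, \citet{TakezawaG26} studied the last iterate of normalized gradient descent under global H\"older smoothness, and \citet{Kwon26} applied the normalized-gradient reduction to a learner based on Blackwell approachability.

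Using weighted AM-GM, or Young's inequality, to handle a H\"older term at a chosen accuracy is a standard device, for instance in the universal methods of \citet{Nesterov15}. Here the accuracy is taken to be the error $\epsilon$ of the output itself, so that \eqref{eq:jensen} pays for the additive term. I am not aware of an earlier appearance of this step in the analysis of Algorithm~\ref{alg:main}, or of Theorem~\ref{thm:power}.

\section{Conclusion and Open Problems}

Applying Jensen's inequality to a $\frac{1}{1+\nu}$ fraction of the weighted errors reduces the analysis of normalized gradients to four inequalities. It also identifies the best black-box dependence on the local constants. The example showing tightness uses a learner that ignores its losses, so it leaves open whether specific learners, such as online gradient descent or coin betting, admit a better dependence than $M_T$.

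\begin{thebibliography}{8}

\bibitem[Grimmer(2019)]{Grimmer19}
B.~Grimmer.
\newblock Convergence rates for deterministic and stochastic subgradient methods without {L}ipschitz continuity.
\newblock \emph{SIAM Journal on Optimization}, 29(2):1350--1365, 2019. arXiv:1712.04104.

\bibitem[Kwon(2026)]{Kwon26}
J.~Kwon.
\newblock A general class of adaptive algorithms for approachability, regret and optimization.
\newblock arXiv:2612.35471, 2026.

\bibitem[Levy(2017)]{Levy17}
K.~Y. Levy.
\newblock Online to offline conversions, universality and adaptive minibatch sizes.
\newblock In \emph{Advances in Neural Information Processing Systems}, 2017. arXiv:1705.10499.

\bibitem[Nesterov(2004)]{Nesterov04}
Y.~Nesterov.
\newblock \emph{Introductory Lectures on Convex Optimization: A Basic Course}.
\newblock Kluwer, 2004.

\bibitem[Nesterov(2015)]{Nesterov15}
Y.~Nesterov.
\newblock Universal gradient methods for convex optimization problems.
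\newblock \emph{Mathematical Programming}, 152:381--404, 2015.

\bibitem[Orabona(2023)]{Orabona23}
F.~Orabona.
\newblock Normalized gradients for all.
\newblock arXiv:2308.05621, 2023.

\bibitem[Shor(1985)]{Shor85}
N.~Z. Shor.
\newblock \emph{Minimization Methods for Non-Differentiable Functions}.
\newblock Springer, 1985.

\bibitem[Takezawa and Gorbunov(2026)]{TakezawaG26}
Y.~Takezawa and E.~Gorbunov.
\newblock Last-iterate convergence rate of normalized gradient descent under {H}\"older smoothness.
\newblock arXiv:2610.06070, 2026.

\end{thebibliography}

\end{document}
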